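\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\G}{\mathcal G^\infty}
\newcommand{\OO}{\Omega_{\mathrm O}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Point obstacles for partially hinged plates\\ and sharp bounds for the torsional gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially hinged plate of length $\pi$ and width $2l\le2$, modeling a bridge deck, carries an arbitrary load of total variation at most one. Guides with clearance $\gamma$ along the long edges limit the gap between these edges to $2\gamma$. We determine how close one can get to this value with $N$ point obstacles of clearance at least $\gamma$, placed anywhere on the plate. Let $M$ be the threshold found by Berchio, Feo and Grimaldi. If $\gamma\le\tau M$ with $\tau<1$, the least worst-case gap exceeds $2\gamma$ by $N^{-2}\log(1+\min\{Nl,1+N\sqrt\gamma\})$, up to factors depending only on $\tau$ and on the Poisson ratio. For narrow plates, namely when $N\to\infty$, $Nl\to0$ and $\gamma/M\in(0,1)$ is fixed, we find the sharp constant and the limit distribution of the best obstacles along the span.
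\end{abstract}

\section{Introduction}

A rectangular plate, hinged on its short sides and free on its long ones, is a standard model for the deck of a bridge \cite{FG}. Its torsion is measured by the \emph{gap function} of \cite{BBG}, the difference between the displacements of the two long edges. The loads producing the largest gap, and the reinforcements which best resist them, were investigated in \cite{AG,BBGZ,BF}.

Berchio, Feo and Grimaldi \cite{BFG} proposed to reduce the gap by means of obstacles. These act on a closed subset $\OO$ of the plate and lie at distance at least $\gamma$, the \emph{clearance}, from the rest position. For a given $\OO$ they prove that worst loads exist, and that best obstacles exist in a H\"older class \cite[Theorems 4.1 and 4.3]{BFG}. When $\OO$ consists of the two long edges, the obstacles are symmetric and the loads range in a family of pairs of opposite Dirac deltas, they find an explicit threshold $M$ \cite[Theorems 4.10 and 4.11]{BFG}. Obstacles have no effect if $\gamma>M$, while for $\gamma\le M$ the optimal gap is $2\gamma$ and is achieved by horizontal guides.

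Such guides run along the whole deck, and one may ask how far the set $\OO$ can be reduced. We consider $N$ point obstacles, which we call \emph{stops}. We optimize their positions and heights, with no symmetry assumption, against all loads of total variation at most one. Let $\G_N$ be the resulting minimax gap for a plate of length $\pi$ and width $2l\le2$. Theorem \ref{main1} states that
\[
\G_N-2\gamma\asymp\frac1{N^2}\log\big(1+\min\{Nl,\,1+N\sqrt\gamma\}\big),
\]
uniformly in $N$, $l$ and $\gamma\le\tau M$, for any fixed $\tau<1$. Thus the excess over the guides is of order $l/N$ as long as the stops are farther apart than the width of the deck. On a fixed plate it eventually decays like $N^{-2}\log N$ if $0<\gamma<M$, and like $N^{-2}$ if $\gamma=0$, so that the logarithm is caused by the clearance. As a consequence, best obstacles no longer exist if $\gamma<M$ and $\OO$ is allowed to vary among sets of small length. Theorem \ref{main2} deals with narrow decks: for $N\to\infty$, $Nl\to0$ and fixed $\gamma/M\in(0,1)$, it gives the exact constant and the limit density of the best stops. This density is not uniform.

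The closest problems we know of concern point supports without clearance under a given load. Their optimal location in a clamped plate is studied in \cite{BN}, and rows of supports along a free edge in \cite{GNP}. Limit densities of optimal supports for a second order problem are obtained in \cite{BSV}. Plate obstacles imposed only at the vertices of a mesh are used in finite element analysis, see \cite{BSZ}. To our knowledge, the dependence of the minimax gap on the number of obstacles has not been studied.

With a clearance the displacement is a nonlinear function of the load, and no comparison principle is available. Moreover, stops which are not symmetric couple torsion with bending. We obtain the lower bound in Theorem \ref{main1} from explicit displacements on which the stops exert no force. The upper bound rests on an estimate of the total reaction by the Lebesgue constant of an interpolation operator. For Theorem \ref{main2} we spend a small part of the load on suppressing bending, which removes the coupling.

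Section \ref{setting} contains the setting and some facts on the plate without obstacles. The order of $\G_N-2\gamma$ is determined in Section \ref{order}, and narrow plates are treated in Section \ref{narrow}.

\section{The partially hinged plate with stops}\label{setting}

\subsection{The optimization problem}

Let $\Omega=(0,\pi)\times(-l,l)$ with $0<l\le1$, and fix the Poisson ratio $\sigma\in(0,1)$. Unless otherwise stated, the positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\sigma$. The space $H^2_*$ of the functions in $H^2(\Omega)\subset C^0(\overline\Omega)$ which vanish for $x\in\{0,\pi\}$ is a Hilbert space with scalar product
\[
(u,v)=\int_\Omega\big(\sigma\,\Delta u\,\Delta v+(1-\sigma)\,D^2u:D^2v\big)\,dx\,dy
\]
and norm $\|\cdot\|_*$, see \cite[Lemma 4.1]{FG}. We write $u^e,u^o$ for the even and odd parts of $u$ with respect to $y$. Even and odd functions are orthogonal. The total variation of a measure $f$ is denoted by $\|f\|$, and $\mathcal F$ is the set of measures on $\overline\Omega$ with $\|f\|\le1$.

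Let $\gamma\ge0$. An \emph{obstacle} $\psi$ consists of a closed, possibly empty, set $\OO\subset\overline\Omega$ and of two continuous functions $\psi_-\le-\gamma$ and $\psi_+\ge\gamma$ on $\OO$. Put $\mathcal K=\{v\in H^2_*:\psi_-\le v\le\psi_+\text{ on }\OO\}$. The displacement under the load $f$ is the unique $u=u_f\in\mathcal K$ such that
\begin{equation}\label{VI}
(u,\varphi-u)\ge\langle f,\varphi-u\rangle\qquad\forall\varphi\in\mathcal K.
\end{equation}
Its gap function is $u(x,l)-u(x,-l)=2u^o(x,l)$. We study
\[
\G_\psi:=\sup_{f\in\mathcal F}\,2\|u_f^o(\cdot,l)\|_\infty,\qquad
\G_N:=\inf\{\G_\psi:\ \#\OO\le N\}.
\]

Suppose that $\OO$ is finite. Stops on the short edges impose no constraint and will be ignored. By \eqref{VI} there is a \emph{reaction} $\mu=\sum_{P\in\OO}\mu_P\delta_P$ such that $(u,\phi)=\langle f-\mu,\phi\rangle$ for all $\phi\in H^2_*$, and
\begin{equation}\label{sign}
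\pm\mu_P>0\ \Longrightarrow\ u(P)=\psi_\pm(P);\qquad\text{in particular}\quad\mu_P\,u(P)\ge\gamma|\mu_P|.
\end{equation}

We say that $u\in H^2_*$ \emph{has load} $\nu$ if $(u,\phi)=\langle\nu,\phi\rangle$ for all $\phi\in H^2_*$, and we set
\[
[u]:=\sup\{(u,\phi):\ \phi\in H^2_*,\ \|\phi\|_\infty\le1\}.
\]
If $[u]\le1$, then $u$ has a load $f\in\mathcal F$ by the Hahn--Banach theorem. If also $u\in\mathcal K$, then $u=u_f$. Hence, for every obstacle,
\begin{equation}\label{test}
[u]\le1\ \text{ and }\ |u|\le\gamma\text{ on }\OO\quad\Longrightarrow\quad\G_\psi\ge2\|u^o(\cdot,l)\|_\infty.
\end{equation}

\subsection{The plate without obstacles}

Let $U$ be smooth, with $U=U_{xx}=0$ on the short edges and $U_{yy}+\sigma U_{xx}=0$ on the long ones. Integration by parts gives, for $\phi\in H^2_*$,
\begin{equation}\label{green}
(U,\phi)=\int_\Omega\phi\,\Delta^2U-\int_0^\pi\Big[\big(U_{yyy}+(2-\sigma)U_{xxy}\big)\phi\Big]_{y=-l}^{y=l}dx.
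\end{equation}
Put $a=(1-\sigma)/2$. For $t>0$, integers $m\ge1$ and $\bullet\in\{e,o\}$ define
\[
F^e=\frac{\cosh ty}{\cosh tl},\quad F^o=\frac{\sinh ty}{\sinh tl},\quad
H^\bullet(t,y)=F^\bullet-at\,\partial_tF^\bullet,\quad U_m^\bullet=H^\bullet(m,y)\sin mx.
\]
Then $H^\bullet(t,l)=1$ and $H^\bullet_{yy}-t^2H^\bullet=-2at^2F^\bullet$. So $U_m^\bullet$ is biharmonic and \eqref{green} applies to it. Writing $\phi^\bullet(x,l)=\sum_m\phi^\bullet_m\sin mx$, we find
\begin{equation}\label{modes}
(U_m^\bullet,\phi)=\pi\lambda^\bullet(m)\,\phi_m^\bullet,
\end{equation}
where $\lambda^\bullet(t)=2at^2(H^\bullet_y+F^\bullet_y)(t,l)$. Explicitly, with $z=tl$,
\[
\lambda^e=at^3\,\frac{(3+\sigma)\sinh z\cosh z-(1-\sigma)z}{\cosh^2z},\qquad
\lambda^o=at^3\,\frac{(3+\sigma)\sinh z\cosh z+(1-\sigma)z}{\sinh^2z}.
\]
Let $\kappa=1/\lambda^o$. Then $\kappa(t)=lt^{-2}Q(tl)$, where $Q$ is smooth, even and positive on $\R$ and $Q(0)=1/(4a)$. At $+\infty$, $Q(z)$ is a multiple of $1/z$ up to a term decaying exponentially with all its derivatives. From these formulas,
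\begin{equation}\label{symbols}
\lambda^e\asymp\frac{lt^4}{1+tl},\qquad\lambda^o\asymp\frac{t^2(1+tl)}l,\qquad
|t\,\partial_t\lambda^\bullet|\le C\lambda^\bullet,\qquad|\kappa^{(j)}|\le\frac{C_j\,l}{t^{2+j}}.
\end{equation}

For $\theta=\sum\theta_m\sin mx$ with $\sum m^3\theta_m^2<\infty$, set $E^\bullet\theta=\sum\theta_mU_m^\bullet$. By \eqref{modes} this series is orthogonal and converges in $H^2_*$. Its sum equals $\theta$ on $y=l$ and is orthogonal to every function vanishing on the long edges. By Bessel's inequality, $\theta=u^\bullet(\cdot,l)$ is allowed for every $u\in H^2_*$.

\begin{lem}\label{maxp}
We have $\|E^e\theta\|_\infty\le2\|\theta\|_\infty$ and $\|E^o\theta\|_\infty=\|\theta\|_\infty$.
\end{lem}

\begin{proof}
Fix $0<y<l$. The function $F^\bullet(\cdot,y)$ is the Fourier transform of $p^\bullet$, where $p^e=p_y+p_{-y}$, $p^o=p_y-p_{-y}$, and
\[
p_y(x)=\frac1{4l}\,\frac{\cos(\pi y/2l)}{\cosh(\pi x/2l)-\sin(\pi y/2l)}
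\]
is the Poisson kernel of the strip. Thus $E^\bullet\theta(\cdot,y)$ is the convolution of the odd $2\pi$-periodic extension of $\theta$ with $p^\bullet+a(xp^\bullet)'$. Since $p^e$ has integral $1$ and decreases in $|x|$, the even kernel has $L^1$ norm at most $1+2a\le2$.

The odd kernel has integral $y/l$. With $X=\pi|x|/l$ and $\vartheta=\pi(1-y/l)$,
\[
p^o=\frac1{2l}\,\frac{\sin\vartheta}{\cosh X-\cos\vartheta},\qquad
X\tanh\frac X2\le-\frac{x(p^o)'}{p^o}\le X\coth\frac X2.
\]
For $X\le2$ the last quotient is less than $3$, so the kernel is nonnegative because $a<1/2$. For $X\ge2$ it exceeds $1$, so $(xp^o)'\le0$. The negative part of the kernel therefore has integral at most
\[
2a\,(xp^o)\big|_{x=2l/\pi}\le\frac{\vartheta}{\pi(\cosh2-1)}\le\frac\vartheta{2\pi}.
\]
Hence its $L^1$ norm is at most $y/l+\vartheta/\pi=1$.
\end{proof}

In particular $|U_m^o|\le1$, and \eqref{modes} shows that the coefficients of $\theta=u^o(\cdot,l)$ satisfy
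\begin{equation}\label{coeff}
\theta_m=\tfrac1\pi\kappa(m)\,(u,U_m^o),\qquad|\theta_m|\le\kappa(m)[u].
\end{equation}
As in \cite[Proposition 5.1]{BBGZ}, consider the kernel
\[
K(x,\xi)=\frac1\pi\sum_{m\ge1}\kappa(m)\sin mx\,\sin m\xi.
\]
By \eqref{modes}, $E^oK(\cdot,\xi)$ has load $T_\xi=\frac12(\delta_{(\xi,l)}-\delta_{(\xi,-l)})$. The threshold of \cite[Theorem 4.11]{BFG} is
\[
M:=K\big(\tfrac\pi2,\tfrac\pi2\big)=\frac1\pi\sum_{m\text{ odd}}\kappa(m)\asymp l.
\]
The next lemma quantifies the classical fact that the twist of a narrow strip obeys a second order equation. Let $g(x,\xi)=\min\{x,\xi\}-x\xi/\pi$ be the Dirichlet Green function of $-d^2/dx^2$ on $(0,\pi)$, and put
\[
k:=\frac l{4(1-\sigma)}.
\]

\begin{lem}\label{string}
For $x,\xi\in[0,\pi]$ we have
\begin{equation}\label{Kg}
|K(x,\xi)-kg(x,\xi)|\le\frac{Cl^4}{l^2+|x-\xi|^2}.
\end{equation}
In particular $4M=\pi k+O(l^2)$. Moreover, if $u$ has load $\nu$, then on $\overline\Omega$
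\begin{equation}\label{twist}
\Big|u^o(x,y)-k\,\frac yl\int g(x,x')\,\frac{y'}l\,d\nu(x',y')\Big|\le Cl^2\|\nu\|.
\end{equation}
\end{lem}

\begin{proof}
The function $r(z)=(Q(z)-Q(0))/z^2$ is smooth and even, and $r,r''=O((1+z^2)^{-1})$. Hence $|\hat r(X)|\le C/(1+X^2)$. Since $g=\frac2\pi\sum m^{-2}\sin mx\sin m\xi$,
\[
K-kg=\frac{l^3}{4\pi}\sum_{m\in\Z}r(ml)\big(\cos m(x-\xi)-\cos m(x+\xi)\big).
\]
Poisson summation gives $\sum_mr(ml)\cos ms=l^{-1}\sum_j\hat r((s+2\pi j)/l)$. Both $x\pm\xi$ are at distance at least $|x-\xi|$ from $2\pi\Z$, and \eqref{Kg} follows.

Let $\theta=u^o(\cdot,l)$, so that $E^o\theta=\frac1\pi\sum\kappa(m)\langle\nu,U_m^o\rangle U_m^o$. Taylor's formula and $|H^o|\le1$ give $|H^o(m,y)-y/l|\le C\min\{1,m^2l^2\}$. Also $\sum\kappa(m)\min\{1,m^2l^2\}\le Cl^2$. Together with \eqref{Kg}, this proves \eqref{twist} with $E^o\theta$ in place of $u^o$.

The difference $v=u^o-E^o\theta$ is odd and vanishes on the long edges. Thus $\|v\|_*^2=(u,v)\le\|\nu\|\|v\|_\infty$. The Sobolev and Poincar\'e inequalities on squares of side $2l$ give $\|v\|_\infty\le Cl\|v\|_*$. Hence $\|v\|_\infty\le Cl^2\|\nu\|$.
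\end{proof}

\section{The best performance of $N$ stops}\label{order}

For $h>0$ let
\[
\omega(h):=h^2\log\Big(1+\frac{\min\{l,\,h+\sqrt\gamma\}}h\Big).
\]
Note that $s\,\omega(h)\le\omega(sh)\le s^2\omega(h)$ for $s\ge1$.

\begin{thm}\label{main1}
Let $\tau\in(0,1)$. There exist $c=c(\sigma,\tau)>0$ and $C=C(\sigma)$ such that
\[
c\,\omega(1/N)\le\G_N-2\gamma\le C\,\omega(1/N)
\]
for all $N\ge1$, $0<l\le1$ and $0\le\gamma\le\tau M$. The upper bound is achieved by equally spaced stops on the long edges with $\psi_\pm=\pm\gamma$.
\end{thm}

Here $\omega(1/N)\asymp l/N$ for $N\le1/l$, while $\omega(1/N)\asymp N^{-2}\log(2+N\min\{l,\sqrt\gamma\})$ for $N\ge1/l$.

\subsection{A lower bound for obstacles with a hole}

The lower bound comes from the following statement, in which $\OO$ need not be finite.

\begin{prop}\label{hole}
Let $\tau\in(0,1)$. There exist $d\in(0,\pi/8]$ and $c>0$, depending only on $\sigma$ and $\tau$, with the following property. If $\gamma\le\tau M$, $|x_0-\pi/2|\le d$, $0<h\le1$ and $\OO$ does not meet the strip $\{|x-x_0|<h\}$, then $\G_\psi\ge2\gamma+c\,\omega(h)$.
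\end{prop}

To prove it we first construct a displacement whose maximum lies exactly at $(x_0,l)$.

\begin{lem}\label{peak}
There is $c_0=c_0(\sigma)\in(0,1]$ such that, if $|x_0-\pi/2|\le\pi/8$, some odd $V\in H^2_*$ satisfies
\[
V(x_0,l)=\|V\|_\infty=M,\qquad[V]\le1+C|x_0-\pi/2|,
\]
and $V\ge0$ where $|x-x_0|\le c_0l$ and $l-y\le c_0l$.
\end{lem}

\begin{proof}
Let $Z(s)=\frac1{2\pi}\sum_{m\ge1}\kappa(m)\cos ms$, so that $K(x,\xi)=Z(x-\xi)-Z(x+\xi)$. By \eqref{symbols} and repeated summation by parts, $|Z^{(j)}|\le C_jl$ at distance at least $\pi/8$ from $2\pi\Z$. The function
\[
\Psi(s)=Z(s)-Z(s+\pi)=\frac1\pi\sum_{m\text{ odd}}\kappa(m)\cos ms
\]
satisfies $|\Psi|\le\Psi(0)=M$ and $\Psi(x-\pi/2)=K(x,\pi/2)$. Fix $\chi\in C_c^\infty(0,\pi)$ with $0\le\chi\le1$ and $\chi=1$ on $[\pi/4,3\pi/4]$. Set
\[
\theta=\chi\,\Psi(\cdot-x_0)+(1-\chi)\,\Psi(\cdot-\pi/2),\qquad V=E^o\theta.
\]
Then $\theta=K(\cdot,x_0)+\tilde\theta$, where
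\[
\tilde\theta=\chi\big(Z(x+x_0)-Z(x+\pi-x_0)\big)+(1-\chi)\big(K(x,\pi/2)-K(x,x_0)\big).
\]
The odd periodic extension of $\tilde\theta$ is smooth, with $C^5$ norm at most $Cl|x_0-\pi/2|$. By \eqref{modes} we have $[U_m^o]\le C\lambda^o(m)\le Cm^3/l$. Therefore $[E^o\tilde\theta]\le C|x_0-\pi/2|$, which gives the bound on $[V]$. Lemma \ref{maxp} gives $\|V\|_\infty=\theta(x_0)=M$.

Direct differentiation shows that $|\nabla U_m^o|\le C(m+1/l)$. Hence $|\nabla V|\le C$ by \eqref{symbols} and \eqref{coeff}. Since $M\ge cl$, the last assertion follows.
\end{proof}

Next we construct perturbations near a free edge. On the half-plane $\{Y\ge0\}$ we define $(W,\phi)$ and $[W]$ as on $\Omega$, with test functions in $H^2$. Fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$, and let
\[
B(X,Y)=\Big(\zeta(X)-\frac\sigma2Y^2\zeta''(X)\Big)\zeta(Y).
\]
Then $B(0,0)=1$ and $B_{YY}+\sigma B_{XX}=0$ on $Y=0$. So $[B]<\infty$ by the half-plane version of \eqref{green}.

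\begin{lem}\label{log}
For $0<\eps\le1/2$ there is $W_\eps\in H^2$, compactly supported in $(-1,1)\times[0,1)$, with
\[
[W_\eps]+\|W_\eps\|_\infty\le C,\qquad W_\eps(0,0)=\eps^2\log\frac1\eps,\qquad W_\eps\le0\ \text{ where }|X|\ge\eps.
\]
\end{lem}

\begin{proof}
Let $\Gamma_0=\operatorname{Re}\big((X+iY)^2\log(Y-iX)\big)$ and $\Gamma=\Gamma_0-aY\partial_Y\Gamma_0$. Then $\Gamma$ is biharmonic, it is locally Lipschitz and locally $H^2$ up to the boundary, and $\Gamma(X,0)=X^2\log|X|$. The function $\Gamma_0$ is harmonic and $\partial_Y^3\Gamma_0(X,0)=0$ for $X\ne0$. It follows that
\[
\Gamma_{YY}+\sigma\Gamma_{XX}=\Gamma_{YYY}+(2-\sigma)\Gamma_{XXY}=0\qquad\text{for }Y=0,\ X\ne0.
\]
Define
\[
W=\zeta(Y)\Big(\zeta(X)\Gamma(X,Y)-\frac\sigma2Y^2\big(2\zeta'(X)\Gamma_X(X,0)+\zeta''(X)\Gamma(X,0)\big)\Big).
\]
This function equals $\Gamma$ near the origin and is smooth elsewhere, and $W_{YY}+\sigma W_{XX}=0$ for $Y=0$, $X\ne0$. By \eqref{green}, $\phi\mapsto(W,\phi)$ is the sum of a finite measure and of an element of $H^{-2}(\R^2)$ supported at the origin. Such an element is a multiple of $\delta_0$. Hence $[W]<\infty$.

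Let $L$ be a Lipschitz constant for all the functions $W+\eps^2\log(1/\eps)B$, $0<\eps\le1/2$. Take $0\le\tilde\zeta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and put
\[
W_\eps=W+\eps^2\log(1/\eps)\,B-LY\tilde\zeta(X)\tilde\zeta(Y).
\]
Formula \eqref{green} applies to the last term too, so $[W_\eps]\le C$. Outside $[-\frac12,\frac12]\times[0,\frac12]$ we have $W_\eps\le0$. Inside it,
\[
W_\eps(X,Y)\le W_\eps(X,0)=\zeta(X)\Big(\eps^2\log\frac1\eps-X^2\log\frac1{|X|}\Big).
\]
This is nonpositive for $|X|\ge\eps$, because $X^2\log(1/X)$ increases on $(0,\frac12]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hole}]
Let $u_0=\gamma V/M$, with $V$ from Lemma \ref{peak}. For $d$ small, $[u_0]\le(1+\tau)/2$. By \eqref{test} it suffices to find an odd $w\in H^2_*$ such that
\[
[w]\le\frac{1-\tau}2,\qquad|u_0+w|\le\gamma\ \text{ where }|x-x_0|\ge h,\qquad w(x_0,l)\ge c\,\omega(h).
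\]
Below, $c_1=c_1(\sigma,\tau)>0$ is sufficiently small and $r=c_0\min\{l,\sqrt\gamma\}$. For $W$ compactly supported in $(-1,1)\times[0,1)$ and $0<s\le l$ we set
\[
W^s(x,y)=\sgn(y)\,s^2\,W\Big(\frac{x-x_0}s,\frac{l-|y|}s\Big).
\]
By scaling, $[W^s]\le2[W]$.

\emph{Case 1: $h\ge l$.} With $b(x)=lh\,\zeta((x-x_0)/h)$, take
\[
w=c_1\Big(b(x)\frac yl-\sigma b''(x)\frac{y^3-l^2y}{6l}\Big).
\]
This function is supported in the strip and $w_{yy}+\sigma w_{xx}=0$ on the long edges. By \eqref{green},
\[
[w]\le Cc_1\big(l^{-1}\|b''\|_{L^1}+l\|b^{(4)}\|_{L^1}+l^3\|b^{(6)}\|_{L^1}\big)\le Cc_1.
\]
Moreover $w(x_0,l)=c_1lh\ge c_1\omega(h)$.

\emph{Case 2: $r/2<h<l$.} Here $\omega(h)\le Ch^2$, and we take $w=c_1B^h$. It is supported in the strip and $w(x_0,l)=c_1h^2$.

\emph{Case 3: $h\le r/2$.} Take $w=c_1W_\eps^r$ with $\eps=h/r$. Then $[w]\le Cc_1$ and $|w|\le Cc_1r^2\le\gamma$. At the points of the support of $w$ with $y>0$ and $|x-x_0|\ge h$ we have $0\le u_0\le\gamma$ and $-\gamma\le w\le0$. By oddness, $|u_0+w|\le\gamma$ outside the strip. Finally, $w(x_0,l)=c_1h^2\log(r/h)\ge c\,\omega(h)$.
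\end{proof}

\subsection{Equally spaced stops}

Let $n\ge1$, $h=\pi/n$, $\OO=\{(jh,\pm l):0<j<n\}$ and $\psi_\pm=\pm\gamma$. We bound the reaction of these stops by the Fourier method of cardinal interpolation \cite{S}.

\begin{lem}\label{reaction}
For all $f\in\mathcal F$, $n\ge1$, $0<l\le1$ and $\gamma\ge0$ we have $\|\mu\|\le C$.
\end{lem}

\begin{proof}
We may assume $n\ge2$. Let $\Sigma$ be the orthogonal complement of $\{\phi\in H^2_*:\phi=0\text{ on }\OO\}$. We claim that
\begin{equation}\label{lebesgue}
\|v\|_\infty\le C\max_{\OO}|v|\qquad\forall v\in\Sigma.
\end{equation}
This implies the lemma. Indeed, if $\gamma>0$, let $v$ be the projection of $u$ onto $\Sigma$. Then $v=u$ on $\OO$, and \eqref{sign} gives
\[
\gamma\|\mu\|\le\langle\mu,v\rangle=\langle f,v\rangle-\|v\|_*^2\le C\gamma.
\]
If $\gamma=0$, then $u\perp\Sigma$. Choosing $v\in\Sigma$ with $v(P)=\sgn\mu_P$, we get $\|\mu\|=\langle f,v\rangle\le C$.

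Every $v\in\Sigma$ is orthogonal to the functions vanishing on the long edges, so $v=E^ev^e(\cdot,l)+E^ov^o(\cdot,l)$. By Lemma \ref{maxp}, to prove \eqref{lebesgue} it suffices to bound $\theta=v^\bullet(\cdot,l)$ for each parity. Write $\lambda=\lambda^\bullet$, and expand the odd periodic extension as $\theta=\sum_{m\in\Z}\hat\theta(m)e^{imx}$. The load of $v$ is supported in $\OO$. Hence, by \eqref{modes}, $\hat\theta$ vanishes on $2n\Z$ and $\lambda(|m|)\hat\theta(m)$ is $2n$-periodic off $2n\Z$.

For $0<|\alpha|\le\pi$, $j\in\Z$ and $t\in\R$ set
\[
p_j(\alpha)=\frac{\lambda(|\alpha+2\pi j|/h)^{-1}}{\sum_{j'\in\Z}\lambda(|\alpha+2\pi j'|/h)^{-1}},\qquad
\Phi_t(\alpha)=\sum_{j\in\Z}p_j(\alpha)e^{i(\alpha+2\pi j)t},
\]
and put $\Phi_t(0)=1$. With $d_m=\sum_j\hat\theta(m+2nj)$, the periodicity gives
\begin{equation}\label{alias}
\theta(th)=\sum_{-n<m\le n}d_m\,\Phi_t(mh).
\end{equation}
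By \eqref{symbols}, $\lambda(s)/s^2$ is comparable to an increasing function of $s$. Thus $p_j\le C\alpha^2/j^2$ for $j\ne0$. Also by \eqref{symbols}, $|p_j'|\le Cp_j/|\alpha|$. Since $\sum p_j=1$, we obtain $\sum|p_j'|\le2\sum_{j\ne0}|p_j'|\le C$.

So for $0\le t\le1$ the functions $\Phi_t$ are uniformly bounded and uniformly Lipschitz on $[-\pi,\pi]$, and $\Phi_t(-\pi)=\Phi_t(\pi)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\Phi_t(\alpha)=\sum_{j\in\Z}a_j(t)e^{ij\alpha}\qquad\text{with}\quad\sum_j|a_j(t)|\le C.
\]
This extends to all $t\in\R$ because $\Phi_{t+1}=e^{i\alpha}\Phi_t$. Since $\Phi_j(\alpha)=e^{ij\alpha}$ for integers $j$, formula \eqref{alias} yields $\theta(th)=\sum_ja_j(t)\theta(jh)$. As $|\theta(jh)|\le\max_{\OO}|v|$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Any $N$ stops leave free a strip $\{|x-x_0|<h\}$ with $|x_0-\pi/2|\le d$ and $h=d/(N+1)$. The lower bound thus follows from Proposition \ref{hole}.

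For the upper bound take the stops above with $n=\lfloor N/2\rfloor+1$, so that $h\le2\pi/N$. Let $f\in\mathcal F$, $\theta=u_f^o(\cdot,l)$ and $D=\|\theta\|_\infty-\gamma$. We may assume $D>0$. We have $|\theta(jh)|\le\gamma$ for all $j$, and $|\theta_m|\le C\kappa(m)$ by \eqref{coeff} and Lemma \ref{reaction}. The error of linear interpolation of a function $v$ at the nodes $jh$ is at most $\min\{2\|v\|_\infty,h^2\|v''\|_\infty/8\}$. Applying this to each Fourier mode, we get
\begin{equation}\label{up1}
D\le C\sum_{m\le1/h}\frac{lh^2}{1+ml}+C\sum_{m>1/h}\frac l{m^2(1+ml)}\le Ch^2\log\Big(1+\frac lh\Big).
\end{equation}

Next let $R=\lfloor(2h+2\sqrt\gamma)^{-1}\rfloor$, and let $v$ be the de la Vall\'ee Poussin mean of $\theta$ of order $R$, with $v=0$ if $R=0$. Its multipliers lie in $[0,1]$, equal $1$ for $m\le R$ and vanish for $m\ge2R$, and $\|v\|_\infty\le3\|\theta\|_\infty$. Bernstein's inequality $\|v''\|_\infty\le4R^2\|v\|_\infty$ gives
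\[
\tfrac18h^2\|v''\|_\infty\le\tfrac32h^2R^2(\gamma+D)\le\tfrac38(h^2+D).
\]
We treat $\theta-v$ mode by mode, using $\kappa(m)\le Cm^{-3}$, and obtain
\begin{equation}\label{up2}
\tfrac58D\le\tfrac38h^2+C\sum_{m>R}\frac{\min\{1,m^2h^2\}}{m^3}\le Ch^2\log\Big(2+\frac{\sqrt\gamma}h\Big).
\end{equation}
By \eqref{up1} and \eqref{up2}, $D\le C\omega(h)\le C\omega(1/N)$.
\end{proof}

It follows that the existence result \cite[Theorem 4.3]{BFG} does not extend to obstacles of small length whose position is free.

\begin{cor}
Let $\gamma\le\tau M$ with $\tau\in(0,1)$, and let $0\le L<2d$, with $d$ as in Proposition \ref{hole}. Among the obstacles with $\mathcal H^1(\OO)\le L$, the infimum of $\G_\psi$ equals $2\gamma$ and is not attained.
\end{cor}

\begin{proof}
The projection of $\OO$ on the $x$-axis is compact and does not cover $[\pi/2-d,\pi/2+d]$. So $\G_\psi>2\gamma$ by Proposition \ref{hole}. Finite sets are admissible, and $\G_N\to2\gamma$ by Theorem \ref{main1}.
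\end{proof}

\section{The best location of the stops on a narrow plate}\label{narrow}

In this section $\tau\in(0,1)$ is fixed, $l=l_N$ depends on $N$, and
\begin{equation}\label{regime}
N\to\infty,\qquad Nl\to0,\qquad\gamma=\tau M.
\end{equation}
We put $h=1/N$, so that $l=o(h)$. By Lemma \ref{string}, $\beta_N:=\gamma/k\to\beta:=\pi\tau/4$. Constants may now depend on all fixed parameters, but not on $N$.

For $0<b<\pi/4$ let $I_b=\{x\in(0,\pi):g(x,x)\ge b\}$. This is the set of those $x$ for which the interval
\begin{equation}\label{slopes}
\Big[\frac bx,\ 1-\frac b{\pi-x}\Big]
\end{equation}
is not empty. Let $s_b(x)$ be the point of \eqref{slopes} closest to $1/2$. Put $\rho_b=s_b(1-s_b)$ on $I_b$ and $\rho_b=0$ elsewhere. Then $\rho_b\to\rho_\beta$ in $L^1$ as $b\to\beta$. The function $\rho_\beta$ is symmetric about $\pi/2$ and, with $x_\tau=\frac\pi2(1-\sqrt{1-\tau})$,
\[
\rho_\beta(x)=\begin{cases}
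0&\text{if }0\le x<x_\tau,\\[2pt]
\dfrac{\pi\tau}{4x}\Big(1-\dfrac{\pi\tau}{4x}\Big)&\text{if }x_\tau\le x\le\pi\tau/2,\\[6pt]
1/4&\text{if }\pi\tau/2\le x\le\pi/2.
\end{cases}
\]
An integration gives
\[
\Theta(\tau):=\frac4\pi\int_0^\pi\rho_\beta=1-\tau-\tau\sqrt{1-\tau}+2\tau\log\big(1+\sqrt{1-\tau}\big).
\]

\begin{thm}\label{main2}
Under \eqref{regime},
\[
\G_N=2\gamma+\frac{4M}N\big(\Theta(\tau)+o(1)\big).
\]
This is achieved by pairs of stops $(x_j,\pm l)$ with $\psi_\pm=\pm\gamma$. Moreover, for every sequence of obstacles with at most $N$ stops and $\G_\psi=\G_N+o(M/N)$,
\[
\frac1N\sum_{(x,y)\in\OO}\delta_x\ \longrightarrow\ \frac{4\rho_\beta(x)}{\pi\Theta(\tau)}\,dx\qquad\text{weakly* on }[0,\pi].
\]
\end{thm}

\subsection{Stops in opposite pairs}

\begin{prop}\label{upper}
Under \eqref{regime}, there are obstacles made of at most $N/2$ pairs $(x_j,\pm l)$, with $\psi_\pm=\pm\gamma$, such that $\G_\psi\le2\gamma+4kh\big(\int_0^\pi\rho_\beta+o(1)\big)$.
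\end{prop}

\begin{proof}
Fix $b\in(0,\beta)$ and a continuous $w>0$ on $[0,\pi]$ with $w\ge\rho_b$. Since $\int w$ can be taken arbitrarily close to $\int\rho_\beta$, it suffices to prove the bound with $w$ in place of $\rho_\beta$. Let $n=\lfloor N/2\rfloor+1$, and define $0=x_0<\dots<x_n=\pi$ by $\int_{x_{j-1}}^{x_j}w=\frac1n\int_0^\pi w$. Then $x_j-x_{j-1}\asymp h$. We place the stops at $(x_j,\pm l)$, $0<j<n$.

Let $f\in\mathcal F$, $u=u_f$, $\theta=u^o(\cdot,l)$ and $r_j=\mu_{(x_j,l)}-\mu_{(x_j,-l)}$. If $\theta(x_j)>0$, then $\gamma\ge u(x_j,l)>u(x_j,-l)\ge-\gamma$, so $r_j\ge0$ by \eqref{sign}. Likewise $r_j\le0$ if $\theta(x_j)<0$.

By Lemma \ref{maxp} there is a measure $\tilde f$ on $(0,\pi)$ with $\|\tilde f\|\le1$ and $\int\sin mx\,d\tilde f=\langle f,U_m^o\rangle$ for all $m$. By \eqref{coeff}, $\theta$ is obtained by applying the kernel $K$ to $\tilde f-\sum r_j\delta_{x_j}$. Let $z$ solve
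\[
-z''=\tilde f-\sum_jr_j\delta_{x_j},\qquad z(0)=z(\pi)=0.
\]
For large $N$ the nodes are at least $l$ apart, so \eqref{Kg} gives
\begin{equation}\label{epsz}
\eps:=\|\theta/k-z\|_\infty\le Cl\big(1+\max_j|r_j|\big).
\end{equation}

On a component $(p,q)$ of $\{z>\eps\}$ we have $\theta>0$, hence $r_j\ge0$ at the nodes it contains. Therefore
\begin{equation}\label{drop}
z'(x)-z'(x')\le1\qquad\text{for a.e. }p<x<x'<q.
\end{equation}
Since $z'$ takes positive values arbitrarily close to $p$ and negative values arbitrarily close to $q$, we get $|z'|\le1$ on $(p,q)$. The same holds on $\{z<-\eps\}$. On each interval $(x_{j-1},x_j)$ the oscillation of $z'$ is at most $1$. Such an interval either meets $\{|z|>\eps\}$, or the mean of $z'$ on it is $O(\eps/h)$. Thus $|z'|\le2+C\eps/h$ and $|r_j|\le5+C\eps/h$. Since $l=o(h)$, \eqref{epsz} now gives $\eps\le Cl$ for large $N$.

Write $\|z\|_\infty=\beta_N+\eps+D$ and assume $D>0$. Changing the sign of $f$ if needed, let $z(\xi)=\|z\|_\infty$. At the nodes $z\le\beta_N+\eps$, so $\xi\in(x_{j-1},x_j)$ for some $j$. Let $(p,q)$ be the component of $\{z>\eps\}$ containing $\xi$, and let $s$ be the essential supremum of $z'$ on $(p,\xi)$. By \eqref{drop}, $-z'\le1-s$ on $(\xi,q)$. We compare $z(\xi)$ with the values of $z$ at $p$, $q$, $\max\{p,x_{j-1}\}$ and $\min\{q,x_j\}$, and find
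\[
\beta_N\le s\xi,\qquad\beta_N\le(1-s)(\pi-\xi),\qquad D\le s(\xi-x_{j-1}),\qquad D\le(1-s)(x_j-\xi).
\]
For large $N$ the first two inequalities put $s$ in the interval \eqref{slopes} with $x=\xi$. So $s(1-s)\le\rho_b(\xi)\le w(\xi)$. The last two then give
\[
D\le s(1-s)(x_j-x_{j-1})\le w(\xi)(x_j-x_{j-1})=2h\Big(\int_0^\pi w+o(1)\Big),
\]
uniformly in $f$. This bound is trivial if $D\le0$. We conclude by noting that $\|\theta\|_\infty\le\gamma+k(2\eps+D)$.
\end{proof}

\subsection{Arbitrary stops}

We now consider any sequence of obstacles with finitely many stops such that, for some fixed $A_0>0$,
\begin{equation}\label{good}
\G_\psi\le2\gamma+2kA_0h.
\end{equation}
Here $N$ may range over a subsequence. Given $\eta>0$, we call a stop \emph{isolated} if its abscissa differs by more than $\eta h$ from that of every other stop.

\begin{lem}\label{key}
Assume \eqref{regime} and \eqref{good}, and fix $A>A_0$, $b\in(\beta,\pi/4)$ and $\eta>0$. For large $N$ and every $\xi\in I_b$, the interval
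\[
(p,q)=\Big(\xi-\frac{Ah}s,\ \xi+\frac{Ah}{1-s}\Big),\qquad s=s_b(\xi),
\]
contains the abscissa of a stop which is not isolated.
\end{lem}

\begin{proof}
Suppose that this fails along a subsequence, at points $\xi=\xi_N$. Note that $s$ and $1-s$ are at least $b/\pi$. Fix $A_1\in(A_0,A)$ and $\eps>0$ such that
\begin{equation}\label{choice}
4\pi\eps<b-\beta,\qquad A_1(1-4\pi\eps/b)>A_0.
\end{equation}

\emph{Step 1: a load which suppresses bending.} Let $u$ minimize over $\mathcal K$ the continuous, convex and coercive functional
\[
v\mapsto\tfrac12\|v\|_*^2-(1-\eps)\,v^o(\xi,l)+\eps\|v^e\|_\infty.
\]
By the sum and chain rules for subdifferentials \cite[Chapter I, Section 5]{ET}, there is a measure $\nu$, even in $y$, with
\begin{equation}\label{nu}
\|\nu\|\le1,\qquad\langle\nu,u^e\rangle=\|u^e\|_\infty,
\end{equation}
such that $u$ solves \eqref{VI} with $f=(1-\eps)T_\xi-\eps\nu$. Since $f\in\mathcal F$, \eqref{good} shows that $\theta=u^o(\cdot,l)$ satisfies $|\theta|\le\gamma+kA_0h$.

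Let $\varphi=t\,E^oK(\cdot,\xi)$ with $t=\gamma/\|K(\cdot,\xi)\|_\infty$. By Lemma \ref{maxp}, $\varphi\in\mathcal K$. From \eqref{Kg} and $\max g(\cdot,\xi)=g(\xi,\xi)\ge b$ we get $\varphi(\xi,l)=\gamma+O(l^2)$ and $t\le\beta/b+o(1)<1-\eps$. We use $\varphi$ in \eqref{VI} and recall that it has load $tT_\xi$. This gives
\[
\|u-\varphi\|_*^2+\eps\|u^e\|_\infty\le(1-\eps-t)\big(\theta(\xi)-\varphi(\xi,l)\big).
\]
As $\varphi$ is odd, we deduce
\begin{equation}\label{small}
\|u^e\|_*^2+\|u^e\|_\infty\le Clh,\qquad\theta(\xi)\ge\gamma-Cl^2.
\end{equation}
Furthermore $\gamma\|\mu\|\le\langle\mu,u\rangle\le\langle f,u\rangle\le\theta(\xi)$, so $\|\mu\|\le C$.

Write $P=(x_P,y_P)$, put $\tilde\mu=\sum_P(y_P/l)\mu_P\delta_{x_P}$, and let $z$ solve
\[
-z''=(1-\eps)\delta_\xi-\tilde\mu,\qquad z(0)=z(\pi)=0.
\]
Then $|z'|\le C$. We apply \eqref{twist} to the load $f-\mu$. The even measure $\nu$ does not contribute to the integral, so
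\begin{equation}\label{zfacts}
u^o=k\,\frac yl\,z(x)+O(l^2),\qquad\beta_N-o(h)\le z(\xi)\le\beta_N+A_0h+o(h).
\end{equation}

\emph{Step 2: isolated stops exert little force.} The stops with $x_P\in(p,q)$ are isolated, so their number is bounded. Summing over them, set
\[
\phi(x,y)=\sum\sgn(\mu_P)\,\zeta\Big(\frac{x-x_P}{\eta h}\Big).
\]
The supports of the terms are disjoint and each contains exactly one stop. For large $N$, $\phi$ is an even element of $H^2_*$ with $|\phi|\le1$ and $\|\phi\|_*^2\le Cl/h^3$. By \eqref{small},
\[
|\tilde\mu|((p,q))\le\langle\mu,\phi\rangle=-\eps\langle\nu,\phi\rangle-(u^e,\phi)\le\eps+Cl/h\le2\eps.
\]
Thus $z'(x)-z'(x')\ge1-3\eps$ for a.e.\ $p<x<\xi<x'<q$. Consequently $z'\ge s-2\eps$ on $(p,\xi)$, or $-z'\ge1-s-2\eps$ on $(\xi,q)$. The reflection $x\mapsto\pi-x$ exchanges the two cases, so we assume
\begin{equation}\label{left}
z'\ge s-2\eps\qquad\text{on }(p,\xi).
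\end{equation}
Let $p'=\xi-A_1h/s$. By \eqref{choice}, \eqref{zfacts}, \eqref{left} and $|z'|\le C$, there is $c>0$ such that for large $N$
\begin{equation}\label{below}
0<z\le\beta_N-ch\qquad\text{on }[p,p'].
\end{equation}

\emph{Step 3: the stops to the left of $p$ exert a vanishing torque.} Take a smooth $\chi(x)$ with values in $[0,1]$, equal to $1$ on $[0,p]$ and to $0$ on $[p',\pi]$, with $h|\chi'|+h^2|\chi''|\le C$. Let $\|\cdot\|_R$ be the $L^2$ norm on $R=(p,p')\times(-l,l)$. We use \eqref{small}, the interpolation inequality in $x$, and $u^e_y(x,0)=0$ to get
\begin{gather*}
\|u^e\|_R\le C(lh)^{3/2},\qquad\|u^e_y\|_R\le l\|u^e_{yy}\|_R\le Cl(lh)^{1/2},\\
\|u^e_x\|_R\le C\|u^e\|_R^{1/2}\|u^e_{xx}\|_R^{1/2}+Ch^{-1}\|u^e\|_R\le Clh.
\end{gather*}
In $(u^e,\chi u^e)$ the terms in which $\chi$ is not differentiated have a nonnegative sum. Hence
\[
(u^e,\chi u^e)\ge-C\|u^e\|_*\big(h^{-1}\|\nabla u^e\|_R+h^{-2}\|u^e\|_R\big)\ge-Clh\sqrt{l/h}.
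\]
By \eqref{nu}, $\langle\nu,\chi u^e\rangle=\|u^e\|_\infty-\langle\nu,(1-\chi)u^e\rangle\ge0$. Therefore
\[
\langle\mu,\chi u^e\rangle=-\eps\langle\nu,\chi u^e\rangle-(u^e,\chi u^e)\le o(lh).
\]
On the other hand $\langle\mu,\chi u\rangle\ge\gamma\int\chi\,d|\tilde\mu|$ by \eqref{sign}. We subtract, use \eqref{zfacts} and divide by $k$, obtaining
\begin{equation}\label{work}
\int\chi z\,d\tilde\mu\ge\beta_N\int\chi\,d|\tilde\mu|-o(h).
\end{equation}

Let $G=\sgn(z)(|z|-\beta_N+ch)_+$ on $[0,p]$ and $G=0$ on $[p,\pi]$. By \eqref{below}, $G\in H^1_0(0,\pi)$ and $|\chi z-G|\le(\beta_N-ch)\chi$. Since $z''=\tilde\mu$ on $(0,\xi)$, we have $\int G\,d\tilde\mu=-\int G'z'\le0$. So the left-hand side of \eqref{work} is at most $(\beta_N-ch)\int\chi\,d|\tilde\mu|$. It follows that $|\tilde\mu|([0,p])=o(1)$.

\emph{Step 4: conclusion.} By Step 3 and \eqref{left}, $z'\ge s-2\eps-o(1)$ on all of $(0,\xi)$. Since $s\xi\ge b$, we obtain $z(\xi)\ge b-2\pi\eps-o(1)$. But $z(\xi)\to\beta$ by \eqref{zfacts}, which contradicts \eqref{choice}.
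\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Assume \eqref{good}. Let $J\subset(0,\pi)$ be an open interval, and let $N_J$ be the number of stops with abscissa in $J$. We claim that
\begin{equation}\label{count}
\liminf\frac{N_J}N\ge\frac2{A_0}\int_J\rho_\beta.
\end{equation}
Fix $A,b,\eta$ as in Lemma \ref{key} and a compact interval $J'\subset J$. Among these $N_J$ stops choose a maximal family of disjoint pairs, the two abscissas in each pair differing by at most $\eta h$. Let $X$ contain one abscissa from each pair, so that $\#X\le N_J/2$.

Consider a stop which is not isolated and whose abscissa is within $O(h)$ of $J'$. By maximality, for large $N$ either it or a neighbor belongs to a pair. So its abscissa is within $2\eta h$ of $X$. By Lemma \ref{key}, $J'\cap I_b$ is then covered by the sets
\[
\Big\{\xi\in I_b:\ -\frac{Ah}{s_b(\xi)}-2\eta h\le x-\xi\le\frac{Ah}{1-s_b(\xi)}+2\eta h\Big\},\qquad x\in X.
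\]
Each of them has diameter $O(h)$, and $s_b$ is uniformly continuous on $I_b$. Since $\rho_b=s_b(1-s_b)\le1/4$, the integral of $\rho_b$ over each set is at most $(A+\eta+o(1))h$. Hence
\[
\int_{J'}\rho_b\le\frac{N_J}{2N}\big(A+\eta+o(1)\big).
\]
We let $N\to\infty$, and then $\eta\downarrow0$, $A\downarrow A_0$, $b\downarrow\beta$ and $J'\uparrow J$. This proves \eqref{count}.

Taking $J=(0,\pi)$, we see that obstacles with at most $N$ stops can satisfy \eqref{good} along a subsequence only if $A_0\ge2\int_0^\pi\rho_\beta$. Together with Proposition \ref{upper} and $4M=\pi k+O(l^2)$, this gives
\[
\G_N-2\gamma=4kh\Big(\int_0^\pi\rho_\beta+o(1)\Big)=\frac{4M}N\big(\Theta(\tau)+o(1)\big).
\]

Finally, if $\G_\psi=\G_N+o(M/N)$, then \eqref{good} holds for every $A_0>2\int_0^\pi\rho_\beta$ and large $N$. By \eqref{count}, every weak* limit point of $\frac1N\sum\delta_x$ dominates the probability measure $\rho_\beta\,dx/\int_0^\pi\rho_\beta$. Its mass is at most one, so the two measures coincide.
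\end{proof}

In the regime \eqref{regime}, the proof leads to the following design rule.
\begin{center}
\emph{Place the stops in opposite pairs on the long edges, with density proportional to $\rho_\beta$:\\
evenly on the central fraction $1-\tau$ of the span, more sparsely outside it,\\
and with a vanishing proportion within distance $x_\tau$ of the hinged edges.}
\end{center}

Two questions remain open. For a fixed plate and $0<\gamma<M$ we have found the order $N^{-2}\log N$ of $\G_N-2\gamma$, but not its sharp constant. Also, the lower bound in Theorem \ref{main1} is not uniform as $\gamma/M\to1$.

\end{document}
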